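\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newcommand{\fmax}{f_{\max}}
\newcommand{\fmin}{f_{\min}}
\newcommand{\fr}{f_{\mathrm{rel}}}
\newcommand{\OPT}{\mathrm{OPT}}

\begin{document}

\title{The energy price of mapping for makespan first}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A task graph is often mapped for makespan, and its slack is then reclaimed to save energy. We study how much this can lose in the model of Aupy, Benoit and Robert: continuous speeds in $[\fmin,\fmax]$, cubic dynamic power, a reliability threshold per task with optional re-execution, and a mapping that fixes the order of the tasks on each processor. Let $r=\fmax/\fmin$. Even if speeds and re-executions are chosen optimally, list scheduling on $p$ processors loses a factor $\Theta(\min\{p^{2/3},r^2\})$ in the worst case, whatever its priority rule. The best mapping whose makespan is within $1+\delta$ of the optimum, $0\le\delta\le1$, loses $\Theta(\min\{p^{2/3},r^2,\delta^{-2}\})$ in the worst case. For $\delta=0$, the conflict survives a large number of spare processors. We build graphs, of exponential size, on which every makespan-optimal mapping onto $m\ge p$ processors uses $\Omega(\min\{p^{2/3},r^2,(p^2/m)^2\})$ times the energy achievable with only $p$ processors. This is tight for $m\le p^{5/3}$. These lower bounds hold for identical tasks and need no complexity assumption.
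\end{abstract}

\section{Introduction}

Speed scaling trades time for energy. A processor at speed $f$ draws power $f^3$, so a task that is given twice as much time needs four times less energy. For an application with precedence constraints, the usual way to exploit this has two phases. The tasks are first mapped onto the processors by a classical scheduler, which aims at a short makespan. The mapping is then frozen, and tasks are slowed down as far as the deadline permits. The second phase is known as slack reclaiming~\cite{ABDR}.

Slow executions fail more often. Aupy, Benoit and Robert~\cite{ABR} therefore add a reliability threshold to the second phase, and let a task run twice in order to reach it. They prove that the resulting problem is NP-hard, solve it for forks, and design heuristics. They suggest coupling these heuristics with list scheduling when no mapping is given, and they ask for the competitive ratio of the better of their two main heuristics.

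We ask how far this approach can be improved. Suppose that the second phase is solved exactly, and that the first phase returns the most favorable of all mappings with optimal makespan. Is the energy then close to the best possible? We show that it can be off by a polynomial factor, even when the first phase receives many more processors than the solution it is compared with.

The closest works are the following. Pruhs, van Stee and Uthaisombut~\cite{PSU} observe that one common speed for all tasks can lose a factor $\Omega(p^{1/3})$ on the makespan for a given energy, that is, $\Omega(p^{2/3})$ on the energy for a given deadline. The exponent $2/3$ thus comes from their work. Their loss is caused by the speeds, however, and it is the very loss that slack reclaiming is meant to remove; ours is caused by the mapping. Bampis, Letsios and Lucarelli~\cite{BLL} and Simon et al.~\cite{SFMT} obtain constant ratios, without reliability, by reversing the phases: they choose speeds with a convex program and then apply list scheduling. They do not ask that the same mapping be nearly optimal at full speed. We reuse their program in Proposition~\ref{prop.remap}. Aupy and Benoit~\cite{AB} give approximation algorithms with reliability for chains and, with a relaxed deadline, for independent tasks. Finally, asking for one schedule that is good for two criteria follows Stein and Wein~\cite{SW}, and our use of widely separated time scales is inspired by the job shop lower bounds of Feige and Scheideler~\cite{FS} and of Mastrolilli and Svensson~\cite{MS}.

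The model is recalled in Section~\ref{sec.model}; below, $r=\fmax/\fmin$. Our first result is that list scheduling loses $\Theta(\min\{p^{2/3},r^2\})$ in the worst case, with the exact leading constant when the reliability threshold is low enough and the deadline is tight enough (Section~\ref{sec.list}). The second is the trade-off, up to constant factors, between the makespan of a mapping and its energy (Section~\ref{sec.tol}). The third, and main, result concerns spare processors (Section~\ref{sec.spare}). If $r\ge p^{1/3}$, makespan-optimal mappings still lose $\Theta(p^{2/3})$ with $p^{5/3}$ processors, and their loss is unbounded with $o(p^2)$ processors. In Section~\ref{sec.heur}, we show that the heuristics of~\cite{ABR} have no constant ratio, and we compute their exact ratio for tight deadlines. Section~\ref{sec.concl} lists what remains open.

\section{The tri-criteria problem}
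\label{sec.model}

The application is a directed acyclic graph $\mathcal G$ of tasks $T_1,\dots,T_n$ with weights $w_i>0$. We write $W$ for the total weight and $L$ for the largest weight of a path. There are $p\ge2$ identical processors, with speeds in $[\fmin,\fmax]$, where $\fmin>0$. Each execution has a constant speed, which is no restriction~\cite[Lemma~1]{ABR}.

\subsection{Makespan}

As in~\cite{ABR}, a \emph{mapping} $M$ gives each processor an ordered list of tasks. Adding an edge between consecutive tasks of each list must leave the graph acyclic, and a schedule for $M$ must respect all edges of this mapped graph. The \emph{length} $C(M)$ is the largest weight of a path in the mapped graph. Hence $M$ can meet a deadline $D$ if and only if $D\ge C(M)/\fmax$. Let $C^*_p$ be the smallest length of a mapping onto $p$ processors.

A \emph{list mapping} is obtained from a schedule at unit speed that never leaves a processor idle while a task is ready. Priorities and the choice among idle processors are arbitrary. Graham~\cite{Graham} showed that a list mapping onto at least $p$ processors satisfies
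\begin{equation}\label{eq.graham}
C(M)\le L+(W-L)/p .
\end{equation}
The same therefore holds for a mapping of minimum length onto at least $p$ processors.

\subsection{Reliability and energy}

An execution of $T_i$ at speed $f$ takes time $w_i/f$, uses energy $w_if^2$, and fails with probability $\lambda_0w_ie^{-df}/f$, where $\lambda_0>0$ and $d\ge0$. A task is executed once, or twice in a row on its processor. In the second case, both executions count in time and in energy, and the failure probabilities multiply. The task must be at least as reliable as one execution at a given speed $\fr\in[\fmin,\fmax]$. A \emph{platform} is a choice of $\fmin,\fr,\fmax,\lambda_0$ and $d$.

For $t\ge w_i/\fmax$, let $e_i(t)$ be the least energy needed to process $T_i$ reliably within time $t$. Let $e_i(\infty)$ be this energy without any time limit.

\begin{lemma}\label{lem.energy}
We have $w_i^3/t^2\le e_i(t)\le 8w_i^3/t^2+e_i(\infty)$. Moreover, a set of tasks of total weight $X$, whose durations sum to at most $t$, uses energy at least $X^3/t^2$.
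\end{lemma}

\begin{proof}
Let $f=w_i/t$. Every execution that fits in time $t$ has speed at least $f$, which gives the lower bound. If $2f>\fmax$, one execution at $\fmax$ fits and costs less than $4w_if^2$. Otherwise, take a solution of energy $e_i(\infty)$ and raise to $2f$ each of its speeds that is smaller. It remains reliable, it now fits, and its energy grows by at most $8w_if^2$. The last claim is H\"older's inequality $\sum w_i^3/t_i^2\ge(\sum w_i)^3/(\sum t_i)^2$.
\end{proof}

\subsection{Optimization problems}

Let $E(M,D)$ be the least energy of a reliable schedule for $M$ that meets the deadline $D$. This is the optimum of the problem \textsc{Tri-Crit-Cont} of~\cite{ABR}, so no second phase can do better. We compare it with $\OPT_p(D)$, the minimum of $E(M,D)$ over all mappings onto $p$ processors.

The durations along a path sum to at most $D$, and all durations sum to at most $pD$. Lemma~\ref{lem.energy} thus gives
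\begin{equation}\label{eq.lower}
\OPT_p(D)\ \ge\ \max\Big\{\frac{L^3+(W-L)^3/p^2}{D^2},\ \ \frac{W^3}{p^2D^2},\ \ \sum_i e_i(\infty)\Big\}.
\end{equation}
If $D\ge C(M)/\fmax$, we may give each task the time $w_iD/C(M)$, so that
\begin{equation}\label{eq.uniform}
E(M,D)\ \le\ 8\,W\,C(M)^2/D^2+\OPT_p(D).
\end{equation}

\paragraph{Identical tasks.}
In the constructions of Sections~\ref{sec.list} to~\ref{sec.spare}, all tasks have the same weight $w$. We take $w$ small enough for two executions at $\fmin$ to be reliable. This is possible on every platform, since their failure probability is quadratic in $w$ while the threshold is linear. We then choose units in which $w=1$ and $\fmax=1$. A task that is given time $1$ costs $1$. For $1\le K\le r$, a task that is given time $K$ costs at most
\begin{equation}\label{eq.slow}
\gamma/K^2,\qquad\text{where $\gamma=1$ if $K\le\fmax/\fr$, and $\gamma=8$ otherwise.}
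\end{equation}
Indeed, in the first case we run it once at speed $1/K$. In the second case we run it twice at speed $2/K$ if $K\ge2$, and once at speed $1$ if $K<2$.

The \emph{earliest schedule} of a mapping $M$ runs each task once, at speed $1$, as soon as possible. Each task then occupies one of the unit \emph{steps} $1,\dots,C(M)$. Two sets of tasks are \emph{in series} if every task of the first precedes every task of the second. All constants hidden in $O$, $\Omega$ and $\Theta$ are absolute.

\section{List scheduling}
\label{sec.list}

We begin with an upper bound. Let
\[
\kappa=\max_{y\ge0}\frac{y}{1+y^3}=\max_{y\ge0}\frac{y^2}{1+y^3}=\frac{2^{2/3}}{3}\approx0.529,
\qquad
\rho_p=\kappa\,(p^{2/3}+2p^{1/3}+3)+1 .
\]
A deadline is \emph{tight} for $M$ if $C(M)/\fmax\le D\le C(M)/\fr$. In this range, it is feasible and reliable to run every task once at speed $C(M)/D$.

\begin{prop}\label{prop.upper}
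If $M$ satisfies~\eqref{eq.graham} and $D\ge C(M)/\fmax$, then $E(M,D)\le\min\{8\rho_p+1,\,r^2\}\,\OPT_p(D)$. If $D$ is tight, the common speed $C(M)/D$ uses energy at most $\rho_p\,\OPT_p(D)$.
\end{prop}

\begin{proof}
Write $W-L=yp^{2/3}L$. By~\eqref{eq.graham} and~\eqref{eq.lower},
\[
\frac{W\,C(M)^2}{D^2\,\OPT_p(D)}\le\frac{(1+yp^{2/3})(1+yp^{-1/3})^2}{1+y^3}
=1+\frac{y\,(p^{2/3}+2p^{-1/3})+y^2(2p^{1/3}+p^{-2/3})}{1+y^3}\le\rho_p .
\]
This proves the second claim, and gives the factor $8\rho_p+1$ by~\eqref{eq.uniform}. The factor $r^2$ follows from $E(M,D)\le W\fmax^2$ and $\OPT_p(D)\ge W\fmin^2$.
\end{proof}

This bound uses almost none of the freedom of the second phase. Nevertheless, an exact second phase cannot improve its order of magnitude.

\begin{theorem}\label{thm.list}
Fix a platform, $m\ge p$, $\varepsilon>0$, and positive integers $K\le r$ and $k\le(p-1)/K$. There are a graph of identical tasks and a deadline $D$ such that every list mapping $M$ onto $m$ processors can meet $D$, but
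\[
E(M,D)\ \ge\ \Big(\frac{k+1}{1+\gamma k/K^2}-\varepsilon\Big)\,\OPT_p(D),
\]
with $\gamma$ as in~\eqref{eq.slow}. If $\fr<\fmax$, the deadline can be taken tight for all these mappings.
\end{theorem}

A list scheduler spreads a set of independent tasks over all processors, even when their total weight is negligible. In the mapped graph, this set becomes a barrier for tasks that had nothing to do with it.

\begin{proof}
The graph has $J$ blocks. Block $j$ consists of a \emph{main chain} of $B$ tasks, a \emph{barrier} of $m$ independent tasks, and $k$ \emph{side chains} of $B$ tasks each. The \emph{spine} is formed by main chain $1$, barrier $1$, \dots, main chain $J$, barrier $J$, in series. For $j>1$, barrier $j-1$ also precedes the side chains of block $j$. The last task of a side chain has no successor. Let $D=(J+K)(B+m)$.

\emph{A good mapping.} Run the spine on one processor at speed $1$. Form $K$ groups of $k$ other processors. The side chains of block $j$ start at time $(j-1)(B+m)$ on group $j\bmod K$, and each of their tasks is given time $K$. They take time $KB\le K(B+m)$, so they end before the group is needed again, and before $D$. Hence
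\[
\OPT_p(D)\le J(B+m)+\gamma JkB/K^2 .
\]

\emph{List mappings.} In a list schedule, the $k+1\le m$ chains of a block run together during $B$ steps. The barrier then takes one step, with one task on each processor. Thus $C(M)=J(B+1)\le D$, and every chain task of block $j$ precedes a task of barrier $j$ on its own processor.

Consider any schedule for $M$. Let $F_j$ be the time at which barrier $j$ is completed, with $F_0=0$. All chains of block $j$ run within $[F_{j-1},F_j]$. Taking one chain from each block, we form $k+1$ disjoint sets, each of weight $JB$ and total duration at most $D$. By Lemma~\ref{lem.energy},
\[
E(M,D)\ge(k+1)(JB)^3/D^2 .
\]
As $J$ and $B$ grow, the ratio of the two bounds tends to $(k+1)/(1+\gamma k/K^2)$, and $D/C(M)$ tends to $1$.
\end{proof}

Take $K=\lfloor\min\{p^{1/3},r\}\rfloor$ and $k=\lfloor(p-1)/K\rfloor$. Then $k+1\ge p/K\ge K^2$, and the fraction in Theorem~\ref{thm.list} is at least $K^2/9$. The worst-case loss of list scheduling is therefore $\Theta(\min\{p^{2/3},r^2\})$ on every platform.

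If $\fmax/\fr\ge(2p)^{1/3}$, we may instead take $K=\lfloor(2p)^{1/3}\rfloor$, with $\gamma=1$. The worst-case loss over tight deadlines is then $(\kappa+o(1))\,p^{2/3}$, both for an exact second phase and for one common speed. The effect is visible on small machines: with $p=64$ and $\fmax/\fr\ge5$, the values $K=5$ and $k=12$ give a factor above $8.7$.

\section{Mappings of nearly optimal makespan}
\label{sec.tol}

The previous example could be blamed on greediness. We now allow any mapping whose length is within a factor $1+\delta$ of the optimum, with the convention that $\delta^{-1}=\infty$ for $\delta=0$.

\begin{theorem}\label{thm.tol}
Fix a platform, $p\ge2$ and $\delta\in[0,1]$, and let $\Phi=\min\{p^{2/3},r^2,\delta^{-2}\}$.
\begin{enumerate}
\item[(i)] Every graph has a mapping $M$ onto $p$ processors with $C(M)\le(1+\delta)C_p^*$, such that $E(M,D)=O(\Phi)\,\OPT_p(D)$ for all $D\ge(1+\delta)C_p^*/\fmax$.
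\item[(ii)] For some graph of identical tasks and some $D\ge2C_p^*/\fmax$, every mapping $M$ onto $p$ processors with $C(M)\le(1+\delta)C_p^*$ has $E(M,D)=\Omega(\Phi)\,\OPT_p(D)$.
\end{enumerate}
\end{theorem}

The upper bound is constructive, and it applies to any mapping that is already at hand.

\begin{prop}\label{prop.remap}
Given a mapping $M_0$ of length $C_0$ onto $p$ processors, and $\delta\in(0,1]$, one can compute in polynomial time a mapping $M$ onto $p$ processors with $C(M)\le(1+\delta)C_0$, such that $E(M,D)\le577\,\delta^{-2}\,\OPT_p(D)$ for all $D\ge(1+\delta)C_0/\fmax$.
\end{prop}

If the processors are busy enough, $M_0$ is already good. Otherwise, there is room to pad each task with a small part of the time that an energy-efficient schedule would give it, and we map the padded tasks.

\begin{proof}
If $W\ge\delta pC_0/3$, keep $M_0$. Then $WC_0^2\le9\delta^{-2}W^3/p^2$, so~\eqref{eq.lower} and~\eqref{eq.uniform} give the factor $72\delta^{-2}+1$.

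Otherwise, let $Z$ be the minimum of $\sum_iw_i^3/s_i^2$ over positive vectors $s$ whose sum is at most $p$, and whose sum along each path of $\mathcal G$ is at most $1$. The durations of any schedule on $p$ processors, divided by $D$, form such a vector. Hence $\OPT_p(D)\ge Z/D^2$. With completion times as extra variables this is a convex program of polynomial size~\cite{BLL,SFMT}, and we compute a feasible $s$ of value at most $2Z$.

Let $M$ be a list mapping for the weights $t_i=w_i+\delta C_0s_i/3$. By Graham's bound, its length for these weights is at most
\[
(L+\delta C_0/3)+(W/p+\delta C_0/3)\le(1+\delta)C_0 .
\]
As $t_i\ge w_i$, we get $C(M)\le(1+\delta)C_0$. For a deadline $D\ge(1+\delta)C_0/\fmax$, give $T_i$ the time $t_iD/((1+\delta)C_0)$. The deadline is met, and this time is at least $w_i/\fmax$ and at least $\delta s_iD/6$. By Lemma~\ref{lem.energy}, the energy is at most $8\cdot36\,\delta^{-2}\cdot2Z/D^2+\sum_ie_i(\infty)\le577\,\delta^{-2}\,\OPT_p(D)$.
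\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm.tol}]
For (i), apply the better of Propositions~\ref{prop.upper} and~\ref{prop.remap} to a mapping of length $C_p^*$.

For (ii), let $K=\lfloor\min\{p^{1/3},r,1/(8\delta)\}\rfloor$. If $K\le1$, then $\Phi=O(1)$ and a single task suffices. Assume $K\ge2$, so that $p\ge8$. Take the graph of Theorem~\ref{thm.list} with $J=K$ blocks, $B=3K$, barriers of $p$ tasks, and $k=\lfloor p/K\rfloor$ side chains per block. Add a \emph{tail chain} of $KB$ tasks. For $j<K$, the side chains of block $j$ precede task number $jB+1$ of the tail.

The main chain and the side chains of a block can run together with $B$ tail tasks, because $k+2\le p$. Hence $C_p^*=K(B+1)\le4K^2$, which is the length of the spine. Let $D=10K^2$.

\emph{A good mapping.} First run the spine. Main chains run at speed $1$, and the tasks of each barrier run in parallel and are given time $K$. This takes time $4K^2$. Next run all $kK\le p$ side chains in parallel, with time $K$ per task, which takes $3K^2$. Finally run the tail at speed $1$, which takes $3K^2$. By~\eqref{eq.slow} and $K^3\le p$,
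\[
\OPT_p(D)\le6K^2+8\,(Kp+3Kp)/K^2\le38\,p/K .
\]

\emph{Short mappings.} Let $C(M)\le(1+\delta)C_p^*$, so that $C(M)\le K(B+1)+K/2$. Call a barrier \emph{intact} if all its tasks occupy the same step of the earliest schedule of $M$. Every other barrier lengthens the spine by at least one step, so at least $K/2$ barriers are intact.

The $K$-th task of a side chain of block $j$ is followed by a path of $B-K+(K-j)B$ tasks. Its step is therefore at most
\[
K(B+1)+K/2-(B-K)-(K-j)B=jB-K/2 ,
\]
whereas barrier $j$ does not start before step $j(B+1)$. If barrier $j$ is intact, it has a task on every processor. The $K$-th task of each side chain of block $j$ then precedes a task of this barrier in the mapped graph.

Consider any schedule for $M$, and define $F_j$ as before. For each intact barrier $j$, the interval $[F_{j-1},F_j]$ contains the first $K$ tasks of each of the $k$ side chains of block $j$. We obtain $k$ disjoint sets, each of weight at least $K^2/2$ and total duration at most $D$. Since $k\ge p/(2K)$,
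\[
E(M,D)\ge k\,(K^2/2)^3/D^2\ge pK/1600 .
\]
The ratio of the two bounds is $\Omega(K^2)=\Omega(\Phi)$.
\end{proof}

\section{Spare processors}
\label{sec.spare}

The last construction needs barriers that fill the machine. With $2p$ processors, the side chains could be kept away from them. One may thus hope that a few spare processors always reconcile the two criteria. They do not.

\begin{theorem}\label{thm.spare}
Fix a platform and $m\ge p\ge2$. There are a graph of identical tasks, with $C_p^*=C_m^*=L$, and a deadline $D\ge2L/\fmax$, such that every mapping $M$ of length $L$ onto $m$ processors satisfies
\[
E(M,D)=\Omega\big(\min\{p^{2/3},\ r^2,\ (p^2/m)^2\}\big)\,\OPT_p(D).
\]
\end{theorem}

The graph consists of many independent tracks, and we place wide sets of tasks, called bursts, inside the very chains that should be slowed down. The optimal makespan forces each burst onto about $p$ processors. Tracks that share processors must then keep pace with each other, so that only about $m/p$ tracks can be mutually out of step. On the other hand, a track saves energy only by stretching consecutive parts of itself and running them side by side. Each track has to do so at its own time scale, and two tracks that do so at very different scales are almost always out of step.

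To make the last point precise, we use the discrete form of the classical rising sun lemma.

\begin{lemma}\label{lem.sun}
Let $z_1,\dots,z_h\ge0$ and $\theta>0$. At most $(z_1+\dots+z_h)/\theta$ indices $i$ admit some $j\ge i$ with $z_i+\dots+z_j>\theta\,(j-i+1)$.
\end{lemma}

\begin{proof}
Take the first such index $i$ and a corresponding interval $[i,j]$, and repeat from $j+1$. The resulting intervals are disjoint and cover all such indices. The number of indices in each of them is less than its sum divided by $\theta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm.spare}]
Let $K=\lfloor\min\{p^{1/3},r,p^2/(17m)\}\rfloor$. We prove a ratio $\Omega(K^2)$. If $K\le1$, the claimed bound is a constant and a single task suffices, so assume $K\ge2$ and hence $p\ge8$. Let
\[
N=\lfloor p/K\rfloor,\qquad q=p-2,\qquad Q=Np .
\]
Then $K^2\le N\le q$, and
\begin{equation}\label{eq.many}
Nq\ge p^2/(4K)>4m .
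\end{equation}

\paragraph{The graph.}
Define time scales by $\ell_1=1$, $P_\sigma=K\ell_\sigma$ and $\ell_{\sigma+1}=14NP_\sigma$. Let $H=P_N$, which is a multiple of $P_1,\dots,P_N$.

A \emph{beat} is a chain of $Q$ tasks followed by $N$ \emph{bursts}, all in series, where each burst consists of $q$ independent tasks. A beat has at most $2Q$ tasks. For $1\le\sigma\le N$, \emph{track} $\sigma$ has $H$ beats, denoted by $(\sigma,1),\dots,(\sigma,H)$. They are grouped into \emph{pieces} of $\ell_\sigma$ consecutive beats, and the pieces are grouped into \emph{periods} of $K$ consecutive pieces, that is, of $P_\sigma$ beats. The dependencies are as follows:
\begin{itemize}
\item the beats of a piece are in series;
\item the $K$ pieces of a period are independent;
\item the periods of a track are in series.
\end{itemize}

Let $S=Q+N^2\le2Q$ and $C=HS$. Each task $T$ of a track receives a \emph{nominal step} $\nu(T)\in\{1,\dots,C\}$. In beat $(\sigma,i)$, the chain receives the steps $(i-1)S+1,\dots,(i-1)S+Q$, and all tasks of the $j$-th burst receive the step
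\begin{equation}\label{eq.step}
(i-1)S+Q+(j-1)N+\sigma .
\end{equation}
Finally, add a head chain $\alpha_1\to\dots\to\alpha_C$ and a tail chain $\omega_1\to\dots\to\omega_C$, with $\nu(\alpha_s)=\nu(\omega_s)=s$. For each task $T$ of a track, add the edges $\alpha_{\nu(T)-1}\to T$ and $T\to\omega_{\nu(T)+1}$, whenever these tasks exist.

Nominal steps increase along every edge, and each step has at most $\max\{N,q\}+2=p$ tasks. Hence $C_p^*=C_m^*=L=C$. Moreover, each task $T$ is in position $\nu(T)$ on a path of $C$ tasks. In the earliest schedule of any mapping of length $C$, it therefore occupies step $\nu(T)$. In particular, \emph{nominal steps strictly increase along the list of each processor}.

Let $u=6Q$ and $D=Hu$. Note that $D\ge3C$.

\paragraph{A good mapping onto $p$ processors.}
Run the head chain at speed $1$. Then give $K$ processors to each track, which is possible since $NK\le p$. The $K$ pieces of a period run in parallel, one per processor, and each task is given time $K$. A period of track $\sigma$ takes time at most $2QK\ell_\sigma=2QP_\sigma$, so all tracks are completed within time $2HQ$. Then run the tail chain at speed $1$. The total time is at most $2C+2HQ\le D$. By~\eqref{eq.slow} and $K^2\le N$,
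\begin{equation}\label{eq.good}
\OPT_p(D)\le4HQ+16NHQ/K^2\le20\,NHQ/K^2 .
\end{equation}

\paragraph{Few tracks are mutually out of step.}
From now on, fix a mapping $M$ of length $C$ onto $m$ processors, and any schedule for $M$ that meets $D$. Let $I(\sigma,i)$ be the closed time interval from the start to the completion of beat $(\sigma,i)$. We claim that
\begin{equation}\label{eq.claim}
\text{for each $i$, at most $m/q$ of the intervals $I(1,i),\dots,I(N,i)$ are pairwise disjoint.}
\end{equation}
Indeed, let $I(\sigma_1,i),\dots,I(\sigma_h,i)$ be pairwise disjoint, numbered from the latest to the earliest. For $1\le j\le h$, select the $j$-th burst of beat $(\sigma_j,i)$. Two tasks of the same burst have the same nominal step, so they are on different processors. Now let $T$ and $T'$ belong to the selected bursts $j<j'$, respectively. By~\eqref{eq.step}, $\nu(T)<\nu(T')$, so $T$ would run first if they shared a processor. But $T'$ is completed before $T$ starts. Hence the $hq$ selected tasks are on distinct processors, which proves~\eqref{eq.claim}.

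\paragraph{Regular beats.}
Call a beat \emph{short} if its interval has length less than $16u$. We show that more than $NH/8$ beats are short. Suppose that this is not the case.

For a track $\sigma$, let $F_{\sigma,v}$ be the completion time of its $v$-th period, with $F_{\sigma,0}=0$. All beats of period $v$ run within $[F_{\sigma,v-1},F_{\sigma,v}]$. A beat $(\sigma,i)$ of period $v$ is \emph{regular} if
\begin{enumerate}
\item[(a)] for every $j\ge i$, at most half of the beats $(\sigma,i),\dots,(\sigma,j)$ are short; and
\item[(b)] for every $v'\ge v$, we have $F_{\sigma,v'}-F_{\sigma,v-1}\le4uP_\sigma\,(v'-v+1)$.
\end{enumerate}
Apply Lemma~\ref{lem.sun} in each track to the indicator of short beats, with $\theta=1/2$. In total, at most $NH/4$ beats violate~(a). Apply it next to the differences $F_{\sigma,v}-F_{\sigma,v-1}$, whose sum is at most $Hu$, with $\theta=4uP_\sigma$. At most $H/(4P_\sigma)$ periods of track $\sigma$ violate~(b), and they contain at most $H/4$ beats. Altogether, at least $NH/2$ beats are regular.

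\paragraph{Regular beats rarely meet.}
Let $\tau<\sigma$. An index $i$ is a \emph{conflict} of these two tracks if $(\sigma,i)$ and $(\tau,i)$ are both regular and their intervals intersect. Let $i<i'$ be two conflicts within the same piece of track $\sigma$, and choose
\[
y\in I(\sigma,i)\cap I(\tau,i),\qquad y'\in I(\sigma,i')\cap I(\tau,i').
\]
The beats of track $\sigma$ strictly between $i$ and $i'$ run one after the other, between times $y$ and $y'$. By~(a), at least $(i'-i)/2-1$ of them are not short. Hence
\[
y'-y\ge16u\,\big((i'-i)/2-1\big).
\]
In track $\tau$, the periods from that of beat $i$ to that of beat $i'$ contain at most $i'-i+2P_\tau$ beats. By~(b),
\[
y'-y\le4u\,(i'-i+2P_\tau).
\]
Together, these inequalities give $i'-i\le2P_\tau+4$. Each piece of track $\sigma$ thus contains at most $2P_\tau+5\le7P_\tau$ conflicts with track $\tau$. There are $H/\ell_\sigma$ pieces, and $\ell_\sigma\ge14NP_\tau$, so the two tracks have at most $H/(2N)$ conflicts. Over all pairs of tracks, there are at most $NH/4$ conflicts.

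\paragraph{The energy.}
Starting from the regular beats, delete one of the two beats of each conflict. At least $NH/4$ beats remain, so at least $N/4$ of them have the same index $i$. Their intervals are pairwise disjoint. By~\eqref{eq.claim}, $N/4\le m/q$, which contradicts~\eqref{eq.many}.

Hence more than $NH/8$ beats are short. The chain of a short beat has weight $Q$ and runs within time $16u=96Q$, so it costs at least $Q/96^2$ by Lemma~\ref{lem.energy}. Therefore $E(M,D)\ge NHQ/(8\cdot96^2)$. By~\eqref{eq.good}, this is $\Omega(K^2)\,\OPT_p(D)$.
\end{proof}

For $p\le m\le p^{5/3}$, Theorem~\ref{thm.spare} matches Proposition~\ref{prop.upper}. Throughout this range, the worst-case loss of the best makespan-optimal mapping is $\Theta(\min\{p^{2/3},r^2\})$, as if there were no spare processor. Note that the graph has size exponential in $N$, and that we have not tried to optimize the constants.

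\section{Heuristics for a given mapping}
\label{sec.heur}

We finally turn to the question of~\cite{ABR} on the heuristics A.SUS-Crit and B.SUS-Crit-Slow. Here the mapping is given, and the reference is $E(M,D)$. We need only the following features of their definitions.
\begin{itemize}
\item Both try to re-execute tasks at a fixed speed, which is less than $\fr/2$, and do so only if the deadline is still met. Neither speeds up a task to make room for another.
\item A.SUS-Crit starts from the common speed $\max\{\fr,C(M)/D\}$. After that, it changes only the tasks that it re-executes, which it may slow down further.
\item B.SUS-Crit-Slow starts from $\fmax$ and first treats a task of a critical path. If this task cannot be re-executed, it is slowed down as much as possible.
\end{itemize}

\begin{prop}\label{prop.heur}
Over all platforms, graphs, mappings $M$ onto $p\ge2$ processors and tight deadlines $D$, the largest ratio between the energy of the better of these two heuristics and $E(M,D)$ is
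\[
h_p=\max_{0\le x\le1}\frac{1+(p-1)x}{1+(p-1)x^3}=(\kappa+o(1))\,p^{2/3}.
\]
\end{prop}

The example is in the spirit of~\cite{PSU}. It leaves the first heuristic with one common speed, and makes the second spend all the slack of a path on one task.

\begin{proof}
Let $C=C(M)$. Since $C\le W\le pC$, we can write $W=(1+(p-1)x)\,C$ with $0\le x\le1$. For a tight deadline, A.SUS-Crit starts with energy $WC^2/D^2$, and its re-executions can only lower it. In any schedule, let $t\le D$ be the total duration of the tasks of a path of weight $C$ in the mapped graph. By Lemma~\ref{lem.energy}, the energy is at least
\[
C^3/t^2+(W-C)^3/(pD-t)^2 .
\]
This expression is non-increasing for $t\le pDC/W$, hence for $t\le D$. Thus $E(M,D)\ge(1+(p-1)x^3)\,C^3/D^2$, and the ratio is at most $h_p$.

Conversely, let $x\in(0,1)$ attain $h_p$. One processor has a chain of two tasks of weight $1/2$, and each other processor has one independent task of weight $x$. Let $D=1$, $\fr=x/2$ and $\fmax=\sqrt{2p}$. The deadline is tight, and running the chain at speed $1$ and the other tasks at speed $x$ costs $1+(p-1)x^3$.

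No task has time for two executions at a speed below $\fr/2$. Hence A.SUS-Crit keeps the common speed $1$, and uses energy $1+(p-1)x\le p$. B.SUS-Crit-Slow gives all the slack of the chain to one of its tasks, whose speed remains above $1/2\ge\fr$. The other task stays at $\fmax$ and alone costs $p$. The ratio is therefore at least $h_p$. The asymptotic value follows by writing $x=y\,(p-1)^{-1/3}$.
\end{proof}

\section{Conclusion}
\label{sec.concl}

We have measured what is lost by choosing the mapping for makespan and considering energy afterwards. With a wide range of speeds, the worst-case loss is of order $p^{2/3}$. Its order does not change with an exact algorithm for \textsc{Tri-Crit-Cont}, with the best makespan-optimal mapping, or with up to $p^{5/3}$ processors. A concession on the makespan does help: for $p^{-1/3}\le\delta\le1$, a tolerance $\delta$ brings the loss down to order $\delta^{-2}$, and no further on $p$ processors.

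Several questions remain. For $m>p^{5/3}$, we have no upper bound that matches Theorem~\ref{thm.spare} in general. In particular, we do not know whether $O(p^2)$ processors always allow the makespan $C_p^*$ together with a constant loss in energy. It would also be interesting to know how much of that theorem holds for graphs of polynomial size, or with a positive tolerance on the makespan. Finally, our lower bounds on mappings use the order of the tasks on each processor, and the model ignores static power. A second phase that keeps the assignment but may reorder the tasks calls for a separate study.

\begin{thebibliography}{10}

\bibitem{AB}
G.~Aupy and A.~Benoit.
Approximation algorithms for energy, reliability and makespan optimization problems.
arXiv:1210.4673, 2012.

\bibitem{ABDR}
G.~Aupy, A.~Benoit, F.~Dufoss\'e, and Y.~Robert.
Reclaiming the energy of a schedule: models and algorithms.
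arXiv:1204.0939, 2012.

\bibitem{ABR}
G.~Aupy, A.~Benoit, and Y.~Robert.
Energy-aware scheduling under reliability and makespan constraints.
arXiv:1111.5528, 2011.

\bibitem{BLL}
E.~Bampis, D.~Letsios, and G.~Lucarelli.
A note on multiprocessor speed scaling with precedence constraints.
In {\em Proc. of SPAA}, 2014.

\bibitem{FS}
U.~Feige and C.~Scheideler.
Improved bounds for acyclic job shop scheduling.
{\em Combinatorica}, 22(3), 2002.

\bibitem{Graham}
R.~L. Graham.
Bounds for certain multiprocessing anomalies.
{\em Bell System Technical Journal}, 45(9), 1966.

\bibitem{MS}
M.~Mastrolilli and O.~Svensson.
Hardness of approximating flow and job shop scheduling problems.
{\em Journal of the ACM}, 58(5), 2011.

\bibitem{PSU}
K.~Pruhs, R.~van Stee, and P.~Uthaisombut.
Speed scaling of tasks with precedence constraints.
{\em Theory of Computing Systems}, 43(1), 2008.

\bibitem{SFMT}
B.~Simon, J.~Falk, N.~Megow, and J.~Teich.
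Energy minimization in DAG scheduling on MPSoCs at run-time: theory and practice.
arXiv:1912.09170, 2019.

\bibitem{SW}
C.~Stein and J.~Wein.
On the existence of schedules that are near-optimal for both makespan and total weighted completion time.
{\em Operations Research Letters}, 21(3), 1997.

\end{thebibliography}

\end{document}
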